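# Smooth $\rho$-POMDPs are Convex up to an Entropy Potential

Claude

*Autonomous unpublished manuscript*

## Abstract

Point-based POMDP solvers depend on the convexity of the optimal value function. They extend to $\rho$-POMDPs, whose reward $\rho$ depends on the belief, when $\rho$ is convex. Non-convex rewards, such as confidence thresholds or privacy criteria, have been handled with separate algorithms based on Lipschitz continuity. In this paper, we ask whether their non-convexity can instead be removed by potential-based reward shaping. For every smooth $\rho$ it can, exactly, and a multiple of the belief's entropy is a suitable potential whatever the dynamics. The same construction reduces every Lipschitz $\rho$-POMDP, within any $\epsilon$, to an ordinary POMDP with the same states and observations. We then determine the limits of convexification. With at least three states, we compute the worst-case size of the required potential exactly, and show that entropy is forced as the discount factor $\gamma$ tends to 1. For piecewise-linear rewards, a convexifying potential is guaranteed if and only if $\gamma|\mathcal A|<1$, where $\mathcal A$ is the action set.

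## 1 Introduction

A $\rho$-POMDP is a partially observable Markov decision process whose reward is a function of the agent's belief [Araya-López et al., 2010]. When this function is convex, so is the optimal value function $V^*$, which can then be bounded with hyperplanes and interpolation as in an ordinary POMDP. Several useful criteria are not convex. Examples are locating a target with enough confidence, or acting without learning a private attribute. For such problems, Fehr et al. [2018] give up convexity. They prove that $V^*$ is Lipschitz-continuous for finite horizons and bound it with cones. Their safe Lipschitz bound diverges with the horizon when $\gamma\ge\frac12$, and their faster algorithm has no guarantee.

Yet many reward functions describe the same decision problem. Adding a discounted potential difference to $\rho$ shifts the values of all policies by the same amount, and it can change the shape of $\rho$. This raises a question: *which non-convex $\rho$-POMDPs become convex after such a change?*

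This paper answers it as follows.

1. If $\rho-cH$ is convex, where $H$ is the entropy of the belief, then the potential $\frac{c}{1-\gamma}H$ makes the reward convex (Theorem 1). This covers all smooth rewards, entropy-based privacy criteria, and the sigmoid threshold of Fehr et al.
2. Every Lipschitz $\rho$-POMDP is within $\epsilon$ of an explicit ordinary POMDP in which the agent also announces a belief (Theorem 2).
3. For $|\mathcal S|\ge3$, the hypothesis, the constant and the potential of Theorem 1 are optimal in the worst case (Theorem 3).
4. Rewards with concave kinks have a sharp threshold at $\gamma|\mathcal A|=1$. Beyond it, $V^*$ can be a Takagi-type function that is not even a difference of convex functions (Theorem 4).

Section 2 reviews related work and Sec. 3 gives the background. Sec. 4 establishes convexification, Sec. 5 applies it to approximating $V^*$, and Sec. 6 determines its limits. The longer proofs are in Appendix A.

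## 2 Related Work

Convex belief rewards can be approximated with linear rewards attached to extra prediction actions [Spaan et al., 2015, Satsangi et al., 2020]. Such constructions give a maximum of linear functions, so on their own they represent only convex rewards. General non-convex rewards have been addressed with Lipschitz bounds [Fehr et al., 2018] and Monte Carlo tree search [Thomas et al., 2020]. Theorem 2 shows that prediction actions also cover the non-convex case, once they are combined with a potential.

The closest precedent is due to Molloy and Nair [2021a,b]. They show that the conditional entropy of the whole state trajectory has two belief-based expressions, one suited to minimizing it with standard solvers and one suited to maximizing it. In our terms, the two differ by an entropy potential. Their results concern particular trajectory entropies, whereas ours concern arbitrary rewards. In models of rational inattention, Miao and Xing [2023] rely on the concavity of the current entropy minus the discounted entropy of the predicted belief. The inequality behind such properties, our Lemma 1, is classical in filtering [Boyen and Koller, 1998].

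Potential-based shaping is due to Ng et al. [1999]. Eck et al. [2016] use belief-dependent potentials to guide online POMDP search. Moving curvature between stages is a known way to convexify linear-quadratic control problems [Verschueren et al., 2017]. Propagating semiconvexity through dynamic programming underlies max-plus methods [Fleming and McEneaney, 2000], and measuring curvature against entropy is common in optimization [Bauschke et al., 2017].

Finally, Jiao et al. [2014] prove that, on at least three symbols, relative entropy is up to scale the only Bregman divergence invariant under sufficient statistics. Lemma 3 is a variant of their theorem. We prove it directly because we have only finitely many maps and no differentiability.

## 3 Background

**Notations:** We write $n=|\mathcal S|$, $\Delta$ for the belief simplex and $\Delta^\circ$ for its relative interior. The entropy is $H(b)=-\sum_s b(s)\log b(s)$ and the relative entropy is $D(b\|\beta)=\sum_s b(s)\log\frac{b(s)}{\beta(s)}$, with natural logarithms. The oscillation of $f$ is $\operatorname{osc}f=\sup f-\inf f$.

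### 3.1 $\rho$-POMDPs

The sets $\mathcal S,\mathcal A,\mathcal Z$ of states, actions and observations are finite, and $\gamma\in[0,1)$. The *dynamics* give the probability $P_{a,z}(s,s')$ of reaching $s'$ and observing $z$ after action $a$ in state $s$. They are *blind* if $|\mathcal Z|=1$. We set
$$(P_{a,z}b)(s')=\sum_s b(s)P_{a,z}(s,s'),\qquad p(z|b,a)=\|P_{a,z}b\|_1,\qquad b^{a,z}=\frac{P_{a,z}b}{p(z|b,a)},$$
and, omitting observations of probability zero,
$$T_af(b)=\sum_z p(z|b,a)\,f(b^{a,z}).$$
The linear operator $T_a$ does not increase the supremum norm. It preserves continuity and convexity, since both pass from $f$ to $w\mapsto\|w\|_1f(w/\|w\|_1)$.

The reward $\rho(b,a)$ is bounded. A policy $\pi$ may use the whole history and private randomness. Its value is $V^\pi_\rho(b)=E[\sum_t\gamma^t\rho(b_t,a_t)\mid b_0=b]$. The optimal value $V^*$ is the bounded fixed point of the Bellman operator $\mathcal BV=\max_a[\rho(\cdot,a)+\gamma T_aV]$. An *ordinary* POMDP has rewards that are linear in $b$.

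### 3.2 Potentials

A *potential* is a bounded function $\Phi:\Delta\to\mathbb R$. The associated shaped reward is
$$\rho^\Phi(b,a)=\rho(b,a)+\gamma T_a\Phi(b)-\Phi(b).$$
Since $E[T_{a_t}\Phi(b_t)]=E[\Phi(b_{t+1})]$, the added terms telescope:
$$V^\pi_{\rho^\Phi}=V^\pi_\rho-\Phi\qquad\text{for every policy }\pi.\tag{1}$$
The two problems therefore have the same $\epsilon$-optimal policies, for every $\epsilon\geq 0$. We say that $\Phi$ *convexifies* the problem if $\rho^\Phi(\cdot,a)$ is convex for all $a$. In that case $V^*-\Phi$ is convex.

With a single action, $\Phi=V^*$ works. The difficulty is to find one potential that works for all actions at once.

### 3.3 Semiconvexity (relative to entropy)

For $c\ge0$, a function $f$ on $\Delta$ is *$c$-semiconvex* if $f-cH$ is convex. We write $c(f)$ for the least such $c$, and $c(f)=\infty$ if there is none. A maximum of $c$-semiconvex functions is $c$-semiconvex. Three families of rewards have finite $c$.

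- **Smooth rewards.** The second derivative of $-H$ in a direction $h$ is $\sum_sh(s)^2/b(s)\ge\|h\|_1^2$. So $c(f)\le L$ if the second derivative of $f$ is at least $-L\|h\|_1^2$. This includes every $C^2$ function on $\Delta$.
- **Confidence thresholds.** Fehr et al. [2018] consider $\sigma(\kappa(\|b_X\|_\infty-\theta))$, where $\sigma$ is the sigmoid and $b_X$ is the marginal of a state feature $X$. This is the maximum over $x$ of $\sigma(\kappa(b_X(x)-\theta))$. We have $|\sigma''|\le1/(6\sqrt3)$, and $|h_X(x)|\le\|h\|_1/2$ when $h$ sums to zero. Hence $c\le\kappa^2/(24\sqrt3)$.
- **Privacy criteria.** With $\mu\geq0$, the reward $H(b_Y)-\mu H(b_X)$ favors learning $X$ while ignoring $Y$. It has $c\le1$, because the conditional entropy $H(b)-H(b_Y)$ is concave.

## 4 Convexity of $V^*$ up to Entropy

This section compares the curvature of entropy before and after a belief update, and deduces that entropy is a convexifying potential.

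For $\beta\in\Delta^\circ$, define
$$g_{a,\beta}(s)=-\sum_{z,s'}P_{a,z}(s,s')\log\beta^{a,z}(s'),\qquad G_a(b,\beta)=\sum_zp(z|b,a)\,D(b^{a,z}\|\beta^{a,z}).$$
Both are finite, since $P_{a,z}(s,s')>0$ implies $\beta^{a,z}(s')>0$. Expanding the definitions gives
$$-b\cdot\log\beta=H(b)+D(b\|\beta),\qquad b\cdot g_{a,\beta}=T_aH(b)+G_a(b,\beta).\tag{2}$$

**Lemma 1.** *For all $b\in\Delta$ and $\beta\in\Delta^\circ$, we have $0\le G_a(b,\beta)\le D(b\|\beta)$. Consequently,*
$$T_aH(b)-H(b)\ \ge\ b\cdot(\log\beta+g_{a,\beta}),\quad\text{with equality at }b=\beta,\tag{3}$$
*and $T_aH-H$ is convex.*

**Proof.** By the chain rule, the relative entropy between the laws of $(z,s')$ under $b$ and under $\beta$ equals $D(p(\cdot|b,a)\|p(\cdot|\beta,a))+G_a(b,\beta)$. By data processing, it is at most $D(b\|\beta)$. This proves the first claim, and (3) follows from (2). The continuous function $T_aH-H$ thus has a supporting hyperplane at every interior point, so it is convex. $\square$

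**Proposition 1 ($\mathcal B$ preserves semiconvexity).** *If each $\rho(\cdot,a)$ is $c$-semiconvex and $V$ is $K$-semiconvex, then $\mathcal BV$ is $(c+\gamma K)$-semiconvex.*

**Proof.** For each $a$,
$$\rho(\cdot,a)+\gamma T_aV-(c+\gamma K)H=[\rho(\cdot,a)-cH]+\gamma K[T_aH-H]+\gamma T_a[V-KH].\tag{4}$$
The three terms on the right are convex, and maximizing over $a$ preserves convexity. $\square$

**Theorem 1 (Convexification by entropy).** *Let each $\rho(\cdot,a)$ be $c$-semiconvex, and let $C=c/(1-\gamma)$. Then, for any dynamics, the potential $CH$ convexifies the problem. In particular, $V^*-CH$ is convex.*

**Proof.** Take $K=C$ and $V=CH$ in (4). Since $c+\gamma C=C$, we get
$$\rho^{CH}(\cdot,a)=[\rho(\cdot,a)-cH]+\gamma C\,[T_aH-H],$$
which is convex. $\square$

The constant $C$ has no further dependence on the numbers of states, actions or observations. For a finite horizon $T$, Proposition 1 gives the constant $c(1-\gamma^T)/(1-\gamma)$, which never exceeds $C$.

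Applying Theorem 1 to $-\rho$ shows that a smooth reward can also be made concave. So the same smooth decision problem can be written with an information-seeking reward or an information-averse one.

## 5 Approximating $V^*$

We first recover the usual POMDP bounds for semiconvex rewards. We then treat all Lipschitz rewards through a reduction.

### 5.1 Upper and Lower Bounds

Assume the hypothesis of Theorem 1. Given upper bounds $u_i\ge V^*(\beta_i)$ and a convex combination $b=\sum_iw_i\beta_i$, the convexity of $V^*-CH$ gives
$$V^*(b)\le\sum_iw_i\,\big[u_i+C\,D(\beta_i\|b)\big].$$
This is the usual interpolation bound with an added penalty. Around an interior point the penalty is quadratic in the distance, whereas that of a Lipschitz cone is linear.

Lower bounds take the form $L(b)=CH(b)+\max_{\alpha\in\Gamma}\alpha\cdot b$, for a finite set of vectors $\Gamma$.

**Proposition 2 (Updating $L$).** *Fix $\beta\in\Delta^\circ$ and an action $a$ attaining $\mathcal BL(\beta)$. Let $b\mapsto\xi\cdot b$ support $\rho(\cdot,a)-cH$ at $\beta$. Let $\alpha_z\in\Gamma$ maximize $\alpha\cdot P_{a,z}\beta$, and set*
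$$\alpha'(s)=\xi(s)+\gamma C\,[\log\beta(s)+g_{a,\beta}(s)]+\gamma\sum_{z,s'}P_{a,z}(s,s')\,\alpha_z(s').$$
*Then $CH(b)+\alpha'\cdot b\le\mathcal BL(b)$ for all $b$, with equality at $\beta$.*

**Proof.** Take $V=L$ and $K=C$ in (4). The three terms of $\alpha'$ support the three terms on the right at $\beta$, the second one by (3). $\square$

So if $L\le V^*$, adding $\alpha'$ to $\Gamma$ keeps the bound valid and performs a full backup at $\beta$. No Lipschitz constant has to be propagated or guessed.

### 5.2 Reduction to an Ordinary POMDP

Let $B\subset\Delta^\circ$ be finite and let $C>0$. We define an ordinary POMDP $M_{B,C}$ with the original states, observations and discount factor. Its actions are the pairs $(a,\beta)\in\mathcal A\times B$. The dynamics depend only on $a$, and $\beta$ is an *announced belief*. The reward is
$$r(s,(a,\beta))=\rho(\beta,a)+C\,\big[\log\beta(s)+\gamma\,g_{a,\beta}(s)\big].\tag{5}$$

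The agent is paid as if its announcement were its belief. It is charged the logarithmic loss of $\beta$ on the current state. One step later, it is refunded the logarithmic loss of the updated announcement $\beta^{a,z}$. The charge alone would discourage false announcements, but it would also reward information. The refund turns this side effect into a potential difference, and Lemma 1 ensures that false announcements remain costly.

**Theorem 2 (Lipschitz $\rho$-POMDPs reduce to POMDPs).** *Let each $\rho(\cdot,a)$ be $\lambda$-Lipschitz for $\|\cdot\|_1$, with $\lambda>0$. For $\epsilon>0$, set*
$$C=\frac{\lambda^2}{2\epsilon(1-\gamma)^2},\qquad\delta=\frac{(1-\gamma)^3\epsilon^2}{4\lambda^2}.$$
*Suppose that every $b\in\Delta$ has some $\beta\in B$ with $D(b\|\beta)\le\delta$. Then the optimal value function $W^*$ of $M_{B,C}$ satisfies*
$$\|V^*-CH-W^*\|_\infty\le\epsilon.$$
*Moreover, any policy of $M_{B,C}$ that is $\zeta$-optimal at $b_0$ becomes $(2\epsilon+\zeta)$-optimal at $b_0$ for the $\rho$-POMDP when its announcements are dropped.*

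The proof is in Appendix A.1. It also shows that, for fixed $n$, a set $B$ of size $O(\delta^{-(n-1)/2})$ suffices, and that the weight $C$ is optimal up to a factor $2+o(1)$ as $\epsilon\to0$.

Any POMDP solver with an error guarantee can thus be used, unmodified, on non-convex rewards with an infinite horizon. Continuous rewards are covered as well, since they are uniform limits of Lipschitz ones.

## 6 Limits of Convexification

A potential tailored to the dynamics might be smaller than $CH$, or might exist when $c(\rho)=\infty$. This section determines how much such tailoring can achieve in the worst case.

### 6.1 Optimality of Entropy

For a reward $\rho(b)$ that does not depend on the action, define
$$\operatorname{price}(\rho,P,\gamma)=\inf\{(1-\gamma)\operatorname{osc}\Phi:\ \Phi\text{ convexifies }(\rho,P,\gamma)\},$$
with $\inf\emptyset=\infty$. The factor $1-\gamma$ puts potentials on the scale of a one-step reward.

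Let $P^\sharp$ be the blind dynamics with the following actions:

- *stay*, which leaves the state unchanged;
- *reset*, which draws the next state uniformly;
- *leak*$(i,j)$ for each $i\ne j$, which moves state $i$ to $j$ with probability $\frac12$ and otherwise changes nothing.

**Theorem 3 (Exact price of convexity).** *Let $n\ge3$ and let $\rho:\Delta\to\mathbb R$ be continuous. Then, in $[0,\infty]$,*
$$\sup_{P,\gamma}\ \operatorname{price}(\rho,P,\gamma)\;=\;\lim_{\gamma\to1}\operatorname{price}(\rho,P^\sharp,\gamma)\;=\;c(\rho)\log n.$$
*Furthermore, suppose that $\gamma_j\to1$, that $\Phi_j$ convexifies $(\rho,P^\sharp,\gamma_j)$, and that the functions $(1-\gamma_j)\Phi_j$ are uniformly bounded. Then each of their subsequential pointwise limits on $\Delta^\circ$ equals $c'H$ plus an affine function, with $c'\ge c(\rho)$.*

The proof is in Appendix A.2. Semiconvexity relative to entropy is thus necessary and sufficient for convexification at a bounded price. A single blind model is the worst case for all rewards.

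The condition $n\ge3$ cannot be dropped. For $n=2$ and $\rho(b)=b(1)b(2)$, the potential $\rho/(1-\gamma)$ convexifies every blind model, because each action maps $b(1)$ affinely with slope in $[-1,1]$. The price on $P^\sharp$ is then at most $\frac14$, while $c(\rho)\log2=\frac12\log2>\frac14$.

### 6.2 Rewards with Kinks

The information-averse benchmarks of Fehr et al. [2018] penalize the $L_1$ distance between a marginal of $b$ and the uniform distribution. These rewards have concave kinks, so $c(\rho)=\infty$ and their worst-case price is infinite. We now ask whether they can be convexified at all.

Call a function *DC* if it is the difference of two bounded convex functions on $\Delta$. All continuous piecewise-linear functions are DC.

**Theorem 4 (Threshold at $\gamma|\mathcal A|=1$).**

*(i) If $\gamma|\mathcal A|<1$ and each $\rho(\cdot,a)$ is DC, then a convexifying potential exists. Conversely, if $\gamma>0$ and an action-independent reward can be convexified for dynamics containing stay and reset, then it is DC.*

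*(ii) For every $k\ge2$, there are blind dynamics with $k$ actions on the states $\{0,+,-\}$ such that, whenever $\gamma k\ge1$, the reward $\rho(b)=-|b(+)-b(-)|$ has no convexifying potential.*

*(iii) In that example, if $\gamma k\ge1$ and $(k,\gamma)\ne(2,\frac12)$, then $V^*$ is not DC.*

The proof is in Appendix A.3. The reward in (ii) is the $L_1$ penalty above, for a binary feature that equals $\pm$ in state $\pm$ and is a fair coin in state $0$.

Part (iii) also excludes exact reductions that do not use shaping. It shows that $V^*$ is not a difference of optimal value functions of two convex $\rho$-POMDPs, even on larger state spaces into which $\Delta$ is mapped affinely. The error $\epsilon$ in Theorem 2 is therefore unavoidable.

## 7 Discussion

For smooth rewards, non-convexity is a feature of how a $\rho$-POMDP is written, and an entropy potential removes it. For Lipschitz rewards, it can be removed up to any error, which leads back to ordinary POMDPs. Concave kinks can prevent exact convexification once action sequences multiply at least as fast as the discount shrinks them.

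These results are structural, and we report no experiments. The reduction of Theorem 2 uses a number of announcements that is exponential in $n$, and its rewards grow as $\epsilon$ decreases. For semiconvex rewards, the bounds of Sec. 5.1 need neither a grid of announcements nor a weight depending on $\epsilon$. Comparing them empirically with Lipschitz cones is the natural next step. The worst-case price for two states, or for a fixed discount factor, remains open.

## A Proofs (with preliminary results)

### A.1 Proof of Theorem 2 (reduction to a POMDP)

We first construct a suitable set $B$. The order of this covering bound is known [Tang, 2022].

**Lemma 2.** *For fixed $n$ and every integer $m\ge1$, there is a set $B\subset\Delta^\circ$ of size $O(m^{n-1})$ such that $\min_{\beta\in B}D(b\|\beta)\le4n/m^2$ for all $b\in\Delta$.*

**Proof.** Given $b$, let $k_s=\lfloor m\sqrt{b_s}\rfloor+1$, $u_s=k_s^2/m^2$ and $\beta=u/\|u\|_1$. Then $0<\sqrt{u_s}-\sqrt{b_s}\le1/m$. Using $\log x\le x-1$ twice,
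$$D(b\|\beta)\le\sum_s\Big[b_s\log\frac{b_s}{u_s}+u_s-b_s\Big]\le\sum_s\frac{(u_s-b_s)^2}{u_s}\le4\sum_s\big(\sqrt{u_s}-\sqrt{b_s}\big)^2\le\frac{4n}{m^2}.$$
The integer vector $k$ satisfies $m\le\|k\|_2\le m+\sqrt n$, and this shell contains $O(m^{n-1})$ integer points. $\square$

**Proof of Theorem 2.** By (2) and (5),
$$b\cdot r(\cdot,(a,\beta))=\rho^{CH}(b,a)+e(b,a,\beta),$$
where
$$e(b,a,\beta)=\rho(\beta,a)-\rho(b,a)-C\,[D(b\|\beta)-\gamma G_a(b,\beta)].$$
By Lemma 1, the bracket lies between $(1-\gamma)D(b\|\beta)$ and $D(b\|\beta)$.

Let $\eta=(1-\gamma)\epsilon$ and $x=\|b-\beta\|_1$. Pinsker's inequality gives $D(b\|\beta)\ge x^2/2$. So every announcement satisfies
$$e\le\lambda x-\frac{C(1-\gamma)}2x^2\le\frac{\lambda^2}{2C(1-\gamma)}=\eta.\tag{6}$$
An announcement with $D(b\|\beta)\le\delta$ also satisfies
$$e\ge-\lambda\sqrt{2\delta}-C\delta=-\eta\sqrt{\tfrac{1-\gamma}2}-\tfrac\eta8\ge-\eta.\tag{7}$$

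Announcements do not affect belief updates. Let $\pi'$ be a policy of $M_{B,C}$, with value $W^{\pi'}$, and let $\pi$ be the policy obtained by dropping its announcements. Summing (6) over time and using (1),
$$W^{\pi'}\le V^\pi_\rho-CH+\epsilon.\tag{8}$$
In particular, $W^*\le V^*-CH+\epsilon$.

Conversely, fix an initial belief. Any policy can be extended by announcing at each step some $\beta$ with $D(b_t\|\beta)\le\delta$. By (7) and (1), $W^*\ge V^*-CH-\epsilon$.

Finally, if $W^{\pi'}(b_0)\ge W^*(b_0)-\zeta$, then (8) and the last inequality give $V_\rho^\pi(b_0)\ge V^*(b_0)-2\epsilon-\zeta$. $\square$

**Optimality of the weight.** Take $n=2$, the single action *stay*, and $\rho(b)=-\lambda\|b-u\|_1$ with $u$ uniform. Then $V^*=\rho/(1-\gamma)$. Suppose that $V^*-C'H$ is within $\epsilon$ of a convex function. Let $b^\pm$ be the two beliefs at distance $x=4\epsilon(1-\gamma)/\lambda$ from $u$. Midpoint convexity gives
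$$C'\,[H(u)-H(b^\pm)]\ge\frac{\lambda x}{1-\gamma}-2\epsilon=2\epsilon.$$
As $\epsilon\to0$, we have $H(u)-H(b^\pm)\sim x^2/2$. Hence $C'\ge(1-o(1))\,C/2$.

### A.2 Proof of Theorem 3 (exact price of convexity)

In blind dynamics, each action is a linear map $M:\Delta\to\Delta$, and $T_af=f\circ M$. All actions of $P^\sharp$ map $\Delta^\circ$ into itself.

**Lemma 3.** *Let $n\ge3$ and let $\varphi$ be continuous on $\Delta^\circ$. If $\varphi\circ M-\varphi$ is convex on $\Delta^\circ$ for every action $M$ of $P^\sharp$, then $\varphi-c'H$ is affine for some $c'\ge0$.*

**Proof.** Let $F=-\varphi$. The action *reset* shows that $F$ is convex.

*Step 1: more maps.* Let $\mathcal M$ be the set of linear maps $M:\Delta\to\Delta$ that preserve $\Delta^\circ$ and make $F-F\circ M$ convex. It is closed under composition, since
$$F-F\circ M\circ N=(F-F\circ N)+(F-F\circ M)\circ N.$$
By continuity of $F$, it also contains every limit of its elements that preserves $\Delta^\circ$.

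Fix $i\ne j$ and let $q=b_i/(b_i+b_j)$. The two leaks between $i$ and $j$ preserve $b_i+b_j$ and the other coordinates. They act as $q\mapsto q/2$ and $q\mapsto(q+1)/2$. Their compositions of length $t$ are the maps $q\mapsto(q+m)/2^t$, for integers $0\le m<2^t$. So, for each $\theta\in(0,1)$, the set $\mathcal M$ contains the map $R_\theta$ that redistributes $b_i+b_j$ in proportions $(\theta,1-\theta)$.

*Step 2: derivatives depend only on ratios.* The convex function $E=F-F\circ R_\theta$ vanishes on the relatively open convex set $K=\{b\in\Delta^\circ:q=\theta\}$. Let $v=e_i-e_j$, where $e_i$ is the $i$-th unit vector. Given $b,b'\in K$, we can write $b=\tau b'+(1-\tau)b''$ with $b''\in K$ and $\tau\in(0,1)$. For small $h>0$, convexity gives
$$E(b+\tau hv)\le\tau E(b'+hv).$$
The one-sided directional derivatives thus satisfy $E'(b;v)\le E'(b';v)$. By symmetry they are equal.

Since $R_\theta v=0$, we have $E'(b;v)=F'(b;v)$. As $\theta$ was arbitrary,
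$$F'(b;e_i-e_j)=f_{ij}\big(\log(b_i/b_j)\big)\qquad\text{on }\Delta^\circ,$$
for some $f_{ij}:\mathbb R\to\mathbb R$. Along a line of direction $v$, the quantity $\log(b_i/b_j)$ increases continuously through $\mathbb R$, and $F$ is convex. So $f_{ij}$ is nondecreasing and right-continuous.

*Step 3: a functional equation.* Let $i,j,l$ be distinct. Wherever $F$ is differentiable,
$$f_{ij}(x)+f_{jl}(y)=f_{il}(x+y),\qquad x=\log\frac{b_i}{b_j},\quad y=\log\frac{b_j}{b_l}.$$
A convex function is differentiable on a dense set, so this holds for a dense set of pairs $(x,y)\in\mathbb R^2$. By right-continuity it holds for all pairs.

Setting $x=0$ or $y=0$ shows that the three functions differ by constants. It follows that $f_{il}-f_{il}(0)$ is additive. Being nondecreasing, it is linear with nonnegative slope. Any two ordered pairs of indices are linked by a chain of such triples, so all the $f_{ij}$ have the same slope $c'\ge0$.

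Finally, $H'(b;e_i-e_j)=-\log(b_i/b_j)$. The continuous function $F+c'H$ therefore has a constant right derivative in each direction $e_i-e_j$, so it is affine. $\square$

**Proof of Theorem 3.** Since $\operatorname{osc}H=\log n$, Theorem 1 gives $\operatorname{price}(\rho,P,\gamma)\le c(\rho)\log n$ for all $P$ and $\gamma$.

Now let $\gamma_j$ and $\Phi_j$ be as in the statement, and let $\varphi_j=(1-\gamma_j)\Phi_j$. The action *stay* shows that $\rho-\varphi_j$ is convex. A uniformly bounded sequence of convex functions on a relatively open convex set has a locally uniformly convergent subsequence [Rockafellar, 1970, Thm. 10.9]. So subsequential limits $\varphi$ exist on $\Delta^\circ$. For any such limit, $\rho-\varphi$ is convex, and hence $\varphi$ is continuous on $\Delta^\circ$.

For each action $M$, multiplying the shaped reward by $1-\gamma_j$ shows that
$$(1-\gamma_j)\rho+\gamma_j\,\varphi_j\circ M-\varphi_j$$
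is convex. In the limit, $\varphi\circ M-\varphi$ is convex. By Lemma 3, $\varphi=c'H+\ell$ with $\ell$ affine. Then $\rho-c'H$ is convex on $\Delta^\circ$, and on $\Delta$ by continuity. So $c'\ge c(\rho)$, which proves the second claim.

The value of $c'H+\ell$ at the uniform belief exceeds its average over the vertices by $c'\log n$. Therefore, along the subsequence,
$$\liminf_j\operatorname{osc}\varphi_j\ \ge\ \operatorname{osc}\varphi\ \ge\ c(\rho)\log n.\tag{9}$$

Let $p=\liminf_{\gamma\to1}\operatorname{price}(\rho,P^\sharp,\gamma)$. If $p$ is finite, choose $\gamma_j\to1$ and convexifying potentials with $\operatorname{osc}\varphi_j\to p$. Adding constants, we may assume $\inf\varphi_j=0$, so the sequence is uniformly bounded. Then (9) gives $p\ge c(\rho)\log n$. This inequality is trivial if $p=\infty$. Together with the upper bound, it proves both equalities. $\square$

### A.3 Proof of Theorem 4 (threshold)

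**Proof of (i).** Write $\rho(\cdot,a)=f_a-h_a$ with $f_a$ and $h_a$ bounded and convex. Let $h=\sum_ah_a$ and $T=\sum_aT_a$. Since $\gamma|\mathcal A|<1$, the series
$$\Psi=\sum_{t\ge0}(\gamma T)^th$$
converges uniformly. Its sum is bounded and convex, and satisfies $\Psi=h+\gamma T\Psi$. With $\Phi=-\Psi$,
$$\rho^\Phi(\cdot,a)=f_a+\sum_{a'\ne a}\big(h_{a'}+\gamma T_{a'}\Psi\big),$$
which is convex.

For the converse, *stay* and *reset* show that $f_1=\rho-(1-\gamma)\Phi$ and $f_2=\rho-\Phi$ are convex. Then $\gamma\rho=f_1-(1-\gamma)f_2$ is DC. $\square$

**The example.** The states $+$ and $-$ are absorbing. From state $0$, action $a\in\{0,\dots,k-1\}$ leads to $0$, $+$ and $-$ with respective probabilities $\frac1k$, $\frac ak$ and $\frac{k-1-a}k$. Consider the segment of beliefs
$$b^y=\big(b(0),b(+),b(-)\big)=\Big(\frac13,\ \frac13-\frac y6,\ \frac13+\frac y6\Big),\qquad y\in[-2,2].$$
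Under an action sequence $w=(a_1,a_2,\dots)$ started at $b^y$, we have $b_t(+)-b_t(-)=(m_t(w)-y)/3$, where
$$m_t(w)=\sum_{j=1}^t\frac{2a_j+1-k}{k^j}.$$
The value of $w$ is thus
$$V^w(b^y)=-\frac13\sum_{t\ge0}\gamma^t\,|y-m_t(w)|.\tag{10}$$

Split $[-1,1]$ into $k^t$ equal intervals. Let $N_t$ be the set of their midpoints and $E_t$ the set of their endpoints in $(-1,1)$. Each action selects one of the $k$ subintervals of the current interval, and $m_t(w)$ is the midpoint of the interval reached after $t$ actions. We have $E_t\subset E_{t+1}$ and $N_t\cap E_t=\emptyset$. Moreover,
$$N_t\subset E_{t+1}\ \text{ if $k$ is even},\qquad N_t\subset N_{t+1}\ \text{ if $k$ is odd}.\tag{11}$$

The *slope jump* of a function at a point is its right derivative minus its left derivative. For a finite convex function on $[-2,2]$, the slope jumps in $[-1,1]$ are nonnegative and have a finite sum.

**Proof of (ii).** Suppose that $\Phi$ convexifies the problem. For a fixed $w$, each $b_t$ is linear in $b_0$. By (1), $V^w-\Phi$ is then a discounted sum of convex functions, so it is convex. Now write
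$$\psi(y):=-\Phi(b^y)=(V^w-\Phi)(b^y)-V^w(b^y).$$
By (10), $\psi$ is convex, with a slope jump of at least $\frac23\gamma^t$ at $m_t(w)$. As $w$ is arbitrary, this holds at every point of $N_t$.

By (11), at least $k^t/2$ points of $N_t$ belong to no earlier $N_s$. The slope jumps of $\psi$ in $[-1,1]$ thus sum to at least $\frac13\sum_t(\gamma k)^t=\infty$, a contradiction. $\square$

**Proof of (iii).** In blind dynamics, policies are mixtures of action sequences. For $y\in[-1,1]$, always selecting an interval that contains $y$ minimizes all the distances in (10) at once. Therefore
$$-3V^*(b^y)=f(y):=\sum_{t\ge0}\gamma^t\operatorname{dist}(y,N_t),$$
a series of sawtooth functions of Takagi–van der Waerden type.

Each sawtooth is 1-Lipschitz, so one-sided derivatives can be taken term by term. On $(-1,1)$, the slope jump of $\operatorname{dist}(\cdot,N_t)$ is $2$ on $N_t$, $-2$ on $E_t$, and $0$ elsewhere.

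For $t\ge1$, let $y$ be one of the $(k-1)k^{t-1}$ points of $E_t\setminus E_{t-1}$. It belongs to $E_s$ exactly when $s\ge t$. By (11), it can belong to $N_s$ only if $s=t-1$. The slope jump of $f$ at $y$ is thus
$$-\frac{2\gamma^t}{1-\gamma}\quad\text{if }y\notin N_{t-1},\qquad\qquad\frac{2\gamma^{t-1}(1-2\gamma)}{1-\gamma}\quad\text{if }y\in N_{t-1}.$$

If $k\ge3$, at least $k^{t-1}$ of these points are of the first kind. If $k=2$, all $2^{t-1}$ are of the second kind, and $\gamma>\frac12$ by assumption. In both cases, the absolute slope jumps sum to at least a positive multiple of $\sum_t(\gamma k)^t=\infty$. If $V^*$ were DC, its restriction to the segment would have absolutely summable slope jumps in $[-1,1]$. So $V^*$ is not DC. $\square$
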